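# GEOMETRIC CONVERGENCE AND GLOBAL OPTIMA OF MAXIMUM ENTROPY MIXTURE POLICIES WITH MINIMUM ENTROPY COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bank of behavioral tokens can be learned without rewards by making a mixture policy entropic while keeping its components sharp. The tabular algorithm for this nonconcave objective is known to produce increasing, hence convergent, value estimates. This leaves open whether the tokens themselves converge, how fast, and how good the result is. We prove that values, components, weights and responsibilities all converge geometrically, in every finite Markov decision process and from every positive initialization. No nondegeneracy assumption is needed. The rate is set by the discount factor and by the decay ratios of any vanishing weights, and neither term can be removed. Only finitely many token banks occur as limits, and actions outside the limiting support of a token are discarded doubly exponentially fast. We also show that globally optimal tokens partition the action set, and we determine the worst-case loss of the algorithm exactly. One additional step yields a monotone algorithm that comes within any prescribed $\varepsilon$ of the global optimum. Its cost is polynomial for fixed $\varepsilon$, and no algorithm is also polynomial in $1/\varepsilon$ unless P = NP.

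## 1 INTRODUCTION

Behavioral tokenization asks for a small set of state-dependent, one-step behaviors that later controllers can use as their actions. Anonymous (2026) proposed to obtain them as the $K$ components of a mixture policy. Their *maxi-mix-mini-com* objective rewards the discounted entropy of the mixture, as in the maximum occupancy principle (Ramírez-Ruiz et al., 2024), and charges a fraction $\alpha$ of the entropy of the components. Their main theorem states that a policy iteration of Blahut–Arimoto type increases the value estimates monotonically to a limit. It gives no rate and does not assert that the components converge, although the components are what a downstream controller receives. The authors also note that their analysis does not exclude suboptimal limits or vanishing weights.

Previous work on related iterations does not fill these gaps. Linear rates for regularized Markov decision processes (MDPs) require a policy bonus that is concave (Cen et al., 2022; Zhan et al., 2023), and the component penalty destroys concavity. Even for the classical Blahut–Arimoto algorithm, which solves a concave problem, geometric convergence needs a nondegeneracy condition. A coordinate that tends to zero with successive ratios tending to one can slow it to order $1/n$ (Nakagawa et al., 2021). In our setting, limits may lie on the boundary, be saddle points, or belong to a continuum of fixed points. In addition, all states are coupled through a changing value function.

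Here, we show that the tokenization algorithm never converges sublinearly (Theorem 2). The proof rests on two observations. First, dividing each responsibility by a geometric mean of the *future* weights of its component reduces the update to a pure power map. This identifies the limiting supports exactly. Second, although the algorithm is an ascent method, its limit is a *worst* assignment of actions among those that use only the limiting supports of the surviving components. Value can therefore be lost only through mass outside these supports, and this mass decays geometrically.

We first solve the optimality Bellman equation at every capacity and state the convergence theorem, with examples showing that it is sharp (Sec. 2). We then compare the limit with the global optimum (Sec. 3). Every partition of the actions attracts an open set of initializations, and the worst-case loss is $\alpha\log K/(1-\gamma)$. A repartitioning step, built on a scheduling algorithm of Alon et al. (1998), reduces this loss to any prescribed level.

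## 2 GEOMETRIC CONVERGENCE OF MAXI-MIX-MINI-COM POLICY ITERATION

We consider a finite MDP with action sets $\mathcal A(s)$, kernel $p(s'|s,a)$ and discount $\gamma\in[0,1)$. Throughout,
$$0<\alpha<1,\qquad \beta=\frac1{1-\alpha},\qquad M=\max_s|\mathcal A(s)|.$$
At state $s$ there are $K(s)$ components $\pi_k$ with weights $w_k$, and the mixture is $\pi_m=\sum_k w_k\pi_k$. We drop $s$ when it is fixed. The intrinsic reward is
$$R(s;\pi,w)=\mathcal H(\pi_m)-\alpha\sum_k w_k\mathcal H(\pi_k)\in[0,\log M].\tag{1}$$
With $Q_V(s,a)=\sum_{s'}p(s'|s,a)V(s')$, the one-step backup is
$$\mathcal B_s(\pi,w;V)=R(s;\pi,w)+\gamma\sum_a\pi_m(a)Q_V(s,a).\tag{2}$$
The value of a policy is the fixed point of its backup. The optimal value $V^*$ is the unique solution of $V^*(s)=\max_{\pi,w}\mathcal B_s(\pi,w;V^*)$.

An *assignment* is an array $r_k(a)\ge0$ with $\sum_kr_k(a)=1$ for every $a$. The *responsibility* of $(\pi,w)$ is the assignment $r_k(a)=w_k\pi_k(a)/\pi_m(a)$, chosen arbitrarily where $\pi_m(a)=0$. Given an assignment $r$ and a value function $V$, put $x_a=e^{\gamma Q_V(s,a)}$ and
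$$N_k=\|r_kx\|_\beta=\Big(\sum_a(r_k(a)x_a)^\beta\Big)^{1/\beta},\qquad F_s(r;V)=\log\sum_kN_k.\tag{3}$$
Let $U_s(r;V)$ be the pair $(\pi^+,w^+)$ given by
$$\pi_k^+(a)=\Big(\frac{r_k(a)x_a}{N_k}\Big)^\beta,\qquad w_k^+=\frac{N_k}{\sum_lN_l},\tag{4}$$
where $\pi_k^+$ is arbitrary if $N_k=0$. In this notation, the algorithm of Anonymous (2026, Eqs. 11–15) reads as follows.

**Algorithm 1.** Start from $V^{(0)}=0$ and strictly positive $\pi^{(0)},w^{(0)}$. For $n=0,1,\dots$ and every state $s$, let $r^{(n)}$ be the responsibility of $(\pi^{(n)},w^{(n)})$ and set
$$V^{(n+1)}(s)=\mathcal B_s(\pi^{(n)},w^{(n)};V^{(n)}),\qquad(\pi^{(n+1)},w^{(n+1)})=U_s(r^{(n)};V^{(n)}).\tag{5}$$

We begin with the optimum that the algorithm is meant to find. A *partition* at $s$ is a division $B=(B_k)$ of $\mathcal A(s)$ into $\min\{K(s),|\mathcal A(s)|\}$ nonempty blocks. Let $\mathbf 1_B$ be the assignment that sends $B_k$ to component $k$, and define
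$$\Phi_s(B;V)=F_s(\mathbf 1_B;V)=\log\sum_k\Big(\sum_{a\in B_k}e^{\beta\gamma Q_V(s,a)}\Big)^{1-\alpha}.\tag{6}$$

**Theorem 1.** *For every $V$ and $s$, $\max_{\pi,w}\mathcal B_s(\pi,w;V)=\max_B\Phi_s(B;V)$. In particular, $V^*(s)=\max_B\Phi_s(B;V^*)$. If $K(s)\le|\mathcal A(s)|$, the maximizing pairs are exactly the pairs $U_s(\mathbf 1_B;V)$ with $B$ a maximizing partition.*

*Proof.* Given in Appendix A.2.

Thus, for $K(s)\le|\mathcal A(s)|$, optimal tokens have positive weights and are softmax policies on disjoint blocks. Previously the optimum was known only for $K(s)\ge|\mathcal A(s)|$ (Anonymous, 2026, Theorem 1).

We now state our main result. We write $u_n\asymp v_n$ when $u_n/v_n$ stays between two positive constants. Implied constants may depend on the initialization.

**Theorem 2.** *For every finite MDP, any numbers of components $K(s)$, and every positive initialization, the iterates $(V^{(n)},\pi^{(n)},w^{(n)},r^{(n)})$ of Algorithm 1 converge to a limit $(V^\infty,\pi^\infty,w^\infty,r^\infty)$. Moreover:*

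*(a) (Limit.) At each state there are numbers $y_a>0$ and $h_k(a)\in(0,1]$ such that the sets $E_k=\{a:h_k(a)=1\}$ are nonempty and cover $\mathcal A(s)$. With $Y_k=\sum_{a\in E_k}y_a$,*
$$\pi_k^\infty(a)=\frac{y_a\mathbf 1\{a\in E_k\}}{Y_k},\qquad\pi_k^{(n)}(a)\asymp h_k(a)^{\beta^n},\qquad\frac{w_k^{(n+1)}}{w_k^{(n)}}\to Y_k^{-\alpha}.\tag{7}$$
*Every $Y_k$ is at least $1$, and $w_k^\infty>0$ if and only if $Y_k=1$.*

*(b) (Rate.) Let $\lambda<1$ be the largest value of $Y_k^{-\alpha}$ over all states and all components with $w_k^\infty=0$, and let $\lambda=0$ if there are none. For every $\rho\in(\lambda,1)$ with $\rho\ge\gamma$,*
$$\|V^{(n)}-V^\infty\|+\|\pi^{(n)}-\pi^\infty\|+\|w^{(n)}-w^\infty\|+\|r^{(n)}-r^\infty\|=O(\rho^n).$$
*In particular, the error is $O(\gamma^n)$ if $\gamma>0$ and no weight vanishes.*

*(c) (Finiteness.) As the initialization varies, $(V^\infty,\pi^\infty,\pi_m^\infty,\lambda)$ takes only finitely many values. Hence a single $\rho<1$, depending only on the MDP, $\alpha$ and $K$, works in (b) for all positive initializations.*

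*Proof.* Given in Appendix A.3.

The last sentence of (a) excludes the slow regime of the classical algorithm: each weight either has a positive limit or vanishes geometrically.

### 2.1 Examples and sharpness

Take one state with $2j$ actions, divided into halves $A_1$ and $A_2$. Initially, component 1 spreads mass $\frac12+\epsilon$ uniformly on $A_1$ and the rest uniformly on $A_2$, where $0<\epsilon<\frac12$. Component 2 is its mirror image and has the same weight. The following claims are verified in Appendix A.3.6.

**The term $\gamma$ is necessary.** With these two components, no weight vanishes and $V^\infty-V^{(n)}\ge\gamma^nV^\infty$, with $V^\infty>0$.

**The constant must depend on the initialization.** In the same example, $\sup_\epsilon(V^\infty-V^{(n)})\ge\alpha\log2/(1-\gamma)$ for every $n$.

**The term $\lambda$ is necessary.** Add a uniform third component with any positive weight. Then $w_3^{(n+1)}/w_3^{(n)}\to2^{-\alpha}$, whatever the value of $\gamma$. For $j\ge2$, this shows that a weight can vanish even when the initial components are distinct and $K<|\mathcal A|$.

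## 3 FROM LOCAL LIMITS TO GLOBAL OPTIMA

Having shown that the algorithm always settles, we ask how much value it can miss. In this section $K(s)\le|\mathcal A(s)|$, since by Theorem 1 further components do not increase $V^*$. We write $K_{\max}=\max_sK(s)$.

**Theorem 3.** *(a) Choose any partition $B(s)$ at each state, and let $\Lambda=2M^{1/(1-\gamma)}$. Suppose that, at every state, $r_k^{(0)}(a)>\Lambda/(1+\Lambda)$ whenever $a\in B_k(s)$. Then $r^\infty=\mathbf 1_B$, no weight vanishes, and $V^\infty(s)=\Phi_s(B(s);V^\infty)$.*

*(b) From every positive initialization,*
$$0\le V^*(s)-V^\infty(s)\le\frac{\alpha\log K_{\max}}{1-\gamma}.$$
*For every $\alpha$, $\gamma$ and $K_{\max}$, the upper bound is approached by one-state MDPs on open sets of initializations.*

*Proof.* Given in Appendix A.4.

Since every partition is a trap, we let the algorithm propose a new one at each iteration.

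**Algorithm 2.** Fix $\delta\in(0,1]$. Run Algorithm 1, but begin iteration $n$ with the following steps at each state.

1. Find a partition $B$ with $\Phi_s(B;V^{(n)})\ge\max_{B'}\Phi_s(B';V^{(n)})-\delta$.
2. If $\Phi_s(B;V^{(n)})>\mathcal B_s(\pi^{(n)},w^{(n)};V^{(n)})$, overwrite $(\pi^{(n)},w^{(n)})$ with $U_s(\mathbf 1_B;V^{(n)})$.

**Theorem 4.** *From every positive initialization, the values of Algorithm 2 are nondecreasing and satisfy*
$$0\le V^*(s)-V^{(n)}(s)\le\frac{\gamma^n\log M+\delta}{1-\gamma}.\tag{8}$$
*The true value of the policy $(\pi^{(n)},w^{(n)})$ is at least $V^{(n)}$. For fixed $\alpha$ and $\gamma$, an iteration takes $g(\delta)\,\mathrm{poly}(|\mathcal S|,M)$ operations for some function $g$, counting arithmetic, $\exp$ and $\log$ at unit cost.*

*Proof.* Given in Appendix A.5.

Taking $\delta=\varepsilon(1-\gamma)/2$ gives a globally $\varepsilon$-optimal policy after $O\big(\frac1{1-\gamma}\log\frac{2+\log M}{\varepsilon(1-\gamma)}\big)$ iterations, for $0<\varepsilon\le 1$. The next result limits any improvement in the dependence of the cost on $\varepsilon$.

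**Theorem 5.** *Fix rational $\alpha,\gamma\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no algorithm takes an MDP, the numbers $K(s)$ and $\varepsilon>0$, and computes $V^*$ within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. This holds already for MDPs with three states.*

*Proof.* Given in Appendix A.6.

## 4 DISCUSSION AND CONCLUSION

We have strengthened monotone convergence of the values to geometric convergence of all iterates, for the same algorithm and with no additional assumption. The parameter $\alpha$ has two opposing effects. Increasing it raises the exponent $\beta$ with which tokens sharpen, but it also raises the worst-case loss. Repartitioning reduces this loss to any prescribed level and preserves monotonicity.

**Limitations:** Our results concern exact tabular updates and do not cover Gaussian components or function approximation. We have not shown that almost every initialization avoids vanishing weights. The scheduling subroutine of Algorithm 2 is expensive for small $\delta$, and we have not evaluated it experimentally.

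## REPRODUCIBILITY STATEMENT

All results are proved in Appendices A.2–A.6. Beyond standard inequalities, we use two published results: a scheduling approximation scheme in Theorem 4, and the strong NP-completeness of 3-Partition in Theorem 5. Both are stated where they are used.

## A APPENDIX

### A.1 Related Work

**Mixture Policies and Regularized Control:** The objective, Algorithm 1 and its monotonicity are due to Anonymous (2026). Their Lemma 1 shows that differences of log-preferences between components are multiplied by $\beta$ at each step. Our Eq. 14 builds on this observation by controlling the remaining normalizing factors. He et al. (2026) study stationary points of mixture policies without a component penalty. Leibfried & Grau-Moya (2019) obtain an $O(1/n)$ rate for a Blahut–Arimoto loop in an information-regularized MDP, with the value function held fixed.

**Blahut–Arimoto Iterations:** The variational argument in Lemma 1 below goes back to Arimoto (1972) and Blahut (1972). Nakagawa et al. (2021) and Agmon et al. (2021) analyze slow convergence near degenerate solutions. For nonconvex information bottleneck iterations, Hayashi & Yang (2023) and Kamatsuka & Yoshida (2026) give qualitative convergence statements. Convergence of every orbit of a multiplicative ascent has a classical precedent in Losert & Akin (1983). The series in Eq. 13 is modeled on the Böttcher coordinate at a superattracting fixed point (Milnor, 2006).

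**Hard Clustering and Scheduling:** That convexity favors hard clusters is well known; see Geiger & Amjad (2016). Maximum entropy aggregation of a fixed distribution is NP-hard (Vidyasagar, 2011; Cicalese et al., 2017). Theorem 5 uses the same kind of number-partitioning reduction, with the numbers generated by a reward-free MDP. The subroutine in Theorem 4 is that of Alon et al. (1998), and Jansen et al. (2016) give a faster version.

### A.2 The One-Step Problem and Optimal Partitions

We first relate $\mathcal B_s$ to $F_s$ and then prove Theorem 1. Both functions are nondecreasing in $V$ and $\gamma$-Lipschitz in $V$ for the sup norm.

**Lemma 1.** *Let $r$ be an assignment and $(\pi^+,w^+)=U_s(r;V)$. If $w_k\pi_k(a)=0$ whenever $r_k(a)=0$, then*
$$\mathcal B_s(\pi,w;V)\ge F_s(r;V)-D_{\rm KL}(w\|w^+)-(1-\alpha)\sum_kw_kD_{\rm KL}(\pi_k\|\pi_k^+).\tag{9}$$
*Equality holds if $r$ is the responsibility of $(\pi,w)$. In particular, $\mathcal B_s(U_s(r;V);V)\ge F_s(r;V)$ for every assignment $r$.*

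*Proof.* Let $\hat r$ be the responsibility of $(\pi,w)$. Summing over pairs with $w_k\pi_k(a)>0$, and using $\pi_m(a)=w_k\pi_k(a)/\hat r_k(a)$ there, we get
$$\mathcal B_s(\pi,w;V)=\sum_{k,a}w_k\pi_k(a)\big[\log(\hat r_k(a)x_a)-\log w_k-(1-\alpha)\log\pi_k(a)\big].$$
Replacing $\hat r$ by $r$ lowers this by $\sum_a\pi_m(a)D_{\rm KL}(\hat r_\cdot(a)\|r_\cdot(a))\ge0$. By Eq. 4,
$$\log(r_k(a)x_a)=F_s(r;V)+\log w_k^++(1-\alpha)\log\pi_k^+(a).$$
Substituting gives Eq. 9. □

*Proof of Theorem 1.* Lemma 1 gives $\max_{\pi,w}\mathcal B_s=\max_rF_s$. The function $e^{F_s}=\sum_k\|r_kx\|_\beta$ is convex on the product of simplices formed by the assignments. It therefore attains its maximum at a vertex, that is, at a deterministic assignment. Since $(u+v)^{1-\alpha}<u^{1-\alpha}+v^{1-\alpha}$ for $u,v>0$, a maximizing vertex cannot have both an empty block and a block with two or more actions. Hence it is a partition, which proves the first claim.

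Now let $K\le|\mathcal A(s)|$, and let $r$ be any maximizer of $F_s$. By convexity, $e^{F_s}$ is constant on the face that contains $r$ in its relative interior. Suppose that $r_k(a)>0$ and $r_l(a)>0$ for some $k\ne l$. Take a vertex of this face that sends $a$ to $l$. This vertex is a maximizer, so its block $k$ is nonempty.

Moving a fraction $u$ of $a$ from $l$ to $k$ stays in the face and gives $N_k=(u^\beta x_a^\beta+c)^{1/\beta}$ with $c>0$. This is strictly convex in $u$, and the other terms are convex, which contradicts constancy. So $r=\mathbf 1_B$ for a partition $B$.

Finally, let $(\pi,w)$ maximize $\mathcal B_s$. By the equality case of Lemma 1, its responsibility maximizes $F_s$ and the divergences in Eq. 9 vanish. Thus $(\pi,w)=U_s(\mathbf 1_B;V)$ for a maximizing $B$. The converse follows from the last statement of Lemma 1. □

### A.3 Geometric Convergence from Every Initialization

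Here we prove Theorem 2. We start from a quantitative form of the monotonicity theorem of Anonymous (2026):
$$V^{(n+1)}(s)+D_{\rm KL}(w^{(n)}\|w^{(n+1)})\le F_s(r^{(n)};V^{(n)})\le V^{(n+2)}(s).\tag{10}$$
The first inequality follows from the equality case of Lemma 1. If $V^{(n)}\le V^{(n+1)}$, the second follows from
$$F_s(r^{(n)};V^{(n)})\le\mathcal B_s(\pi^{(n+1)},w^{(n+1)};V^{(n)})\le\mathcal B_s(\pi^{(n+1)},w^{(n+1)};V^{(n+1)}),$$
and then $V^{(n+1)}\le V^{(n+2)}$. Since $V^{(1)}\ge0=V^{(0)}$, induction gives Eq. 10 for all $n$.

The values are bounded by $\log M/(1-\gamma)$, so they increase to a limit $V^\infty$. Put $\Delta_n=\|V^\infty-V^{(n)}\|_\infty$. By Eq. 10 and Pinsker's inequality,
$$\|w^{(n+1)}-w^{(n)}\|_1\le\sqrt{2\Delta_n}\to0.\tag{11}$$
All $\pi^{(n)},w^{(n)},r^{(n)}$ are strictly positive. We now fix a state, and let $C$ denote constants independent of $n$.

#### A.3.1 An exact representation of the iterates

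Define
$$\xi_a^{(n)}=\exp\big(\gamma Q_{V^{(n)}}(s,a)-F_s(r^{(n)};V^{(n)})\big),\qquad\xi_a=\exp\big(\gamma Q_{V^\infty}(s,a)-V^\infty(s)\big).$$
By Eq. 10, $|\log\xi_a^{(n)}-\log\xi_a|\le\Delta_n$, so $\xi_a^{(n)}\asymp1$. The update becomes
$$w_k^{(n+1)}=\|r_k^{(n)}\xi^{(n)}\|_\beta,\qquad\pi_k^{(n+1)}(a)=\big(r_k^{(n)}(a)\,\xi_a^{(n)}/w_k^{(n+1)}\big)^\beta.$$
Jensen's inequality with weights $w^{(n+1)}$ gives $\pi_m^{(n+1)}(a)\ge(\xi_a^{(n)})^\beta$. Hence $\pi_m^{(n)}(a)\asymp1$. As $w_k^{(n)}=\sum_a\pi_m^{(n)}(a)r_k^{(n)}(a)$, we obtain
$$w_k^{(n)}\asymp\max_ar_k^{(n)}(a)\asymp w_k^{(n+1)}.\tag{12}$$

Thus $\log w_k^{(n)}$ has bounded increments, and we may define a geometric mean of the future weights by
$$\log t_k^{(n)}=\alpha\sum_{j\ge0}(1-\alpha)^j\log w_k^{(n+1+j)}.\tag{13}$$
The coefficients sum to one and have a finite first moment. Therefore $0<t_k^{(n)}\le1$ and $t_k^{(n)}\asymp w_k^{(n+1)}$. Separating the term $j=0$ gives
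$$t_k^{(n+1)}=(t_k^{(n)})^\beta(w_k^{(n+1)})^{1-\beta}.$$

Up to a factor independent of $k$, the responsibility $r_k^{(n+1)}(a)$ equals $r_k^{(n)}(a)^\beta(w_k^{(n+1)})^{1-\beta}$. So, up to such a factor, each iteration raises $r_k^{(n)}(a)/t_k^{(n)}$ to the power $\beta$. Setting
$$h_k(a)=\frac{r_k^{(0)}(a)/t_k^{(0)}}{\max_l\,r_l^{(0)}(a)/t_l^{(0)}}\in(0,1],$$
we obtain the exact formula
$$r_k^{(n)}(a)=\frac{t_k^{(n)}h_k(a)^{\beta^n}}{T_a^{(n)}},\qquad T_a^{(n)}=\sum_lt_l^{(n)}h_l(a)^{\beta^n}.\tag{14}$$

The sets $E_k=\{a:h_k(a)=1\}$ cover $\mathcal A(s)$ by construction. Given $a$, choose $k$ with $a\in E_k$. Then $T_a^{(n)}=t_k^{(n)}/r_k^{(n)}(a)$, which is bounded away from zero by Eq. 12. Also $T_a^{(n)}\le K$, so $T_a^{(n)}\asymp1$. Eqs. 12 and 14 now give $\max_ah_k(a)^{\beta^n}\asymp1$ for every $k$. Hence every $E_k$ is nonempty.

Finally, put
$$y_a^{(n)}=\big(\xi_a^{(n)}/T_a^{(n)}\big)^\beta\asymp1,\qquad Y_k^{(n)}=\sum_ay_a^{(n)}h_k(a)^{\beta^{n+1}}\asymp1.$$
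Substituting Eq. 14 in the update yields
$$\pi_k^{(n+1)}(a)=\frac{y_a^{(n)}h_k(a)^{\beta^{n+1}}}{Y_k^{(n)}},\qquad w_k^{(n+1)}=t_k^{(n)}(Y_k^{(n)})^{1-\alpha},\qquad t_k^{(n+1)}=t_k^{(n)}(Y_k^{(n)})^{-\alpha}.\tag{15}$$
In particular, $\pi_k^{(n)}(a)\asymp h_k(a)^{\beta^n}$.

#### A.3.2 Convergence of the components

We first check that $t^{(n)}-w^{(n+1)}\to0$. Consider any subsequence along which $w_k^{(n+1)}$ has a limit $\bar w$. If $\bar w=0$, then $t_k^{(n)}\to0$ along it, because $t_k^{(n)}\asymp w_k^{(n+1)}$. If $\bar w>0$, Eq. 11 gives $\log(w_k^{(n+1+j)}/w_k^{(n+1)})\to0$ for each fixed $j$. These logarithms are at most $Cj$ in absolute value, so dominated convergence in Eq. 13 gives $t_k^{(n)}\to\bar w$. This proves the claim. By Eqs. 11 and 14, the increments of $t^{(n)}$ and $T^{(n)}$ therefore tend to zero.

For a probability vector $t$, write
$$T_a(t)=\sum_{k:\,a\in E_k}t_k,\qquad y_a(t)=\big(\xi_a/T_a(t)\big)^\beta,\qquad Y_k(t)=\sum_{a\in E_k}y_a(t).$$
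Call $t$ *balanced* if all $T_a(t)$ are positive and $Y_k(t)=1$ whenever $t_k>0$. Passing to the limit in the last identity of Eq. 15 shows that every limit point of $t^{(n)}$ is balanced.

Two balanced vectors $t,t'$ with the same support satisfy $T(t)=T(t')$. Indeed,
$$\sum_a\big(T_a(t)-T_a(t')\big)\big(y_a(t)-y_a(t')\big)=\sum_k(t_k-t_k')\big(Y_k(t)-Y_k(t')\big)=0,$$
and each summand on the left is negative unless $T_a(t)=T_a(t')$.

There are finitely many supports, so the bounded sequence $T^{(n)}$ has finitely many limit points. Since its increments tend to zero, it converges. Denote the limits of $T_a^{(n)},y_a^{(n)},Y_k^{(n)}$ by $T_a,y_a,Y_k$. Eq. 15 now gives all of Eq. 7.

Because $t_k^{(n)}\le1$ and $t_k^{(n+1)}/t_k^{(n)}\to Y_k^{-\alpha}$, we have $Y_k\ge1$. For any limit point $t$ of $t^{(n)}$,
$$\sum_aT_ay_a=\sum_kt_kY_k=1.\tag{16}$$

Let $J=\{k:Y_k=1\}$. For now, define $\lambda$ as the largest $Y_k^{-\alpha}$ over all states and all $k\notin J$, or zero if there is none. We show in A.3.4 that this agrees with the theorem. Fix $\rho\in(\lambda,1)$ with $\rho\ge\gamma$, and fix $\mu\in(\lambda,\rho)$. Then $t_k^{(n)}=O(\mu^n)$ for $k\notin J$.

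#### A.3.3 The rate of the values

For an assignment $r$, measure the mass outside the supports of the components in $J$ by
$$\eta_s(r)=\max_a\Big(1-\sum_{k\in J:\,a\in E_k}r_k(a)\Big).$$
By Eq. 14, $\eta_s(r^{(n)})=O(\mu^n)$. The next lemma shows that only this mass can bring $F_s$ below the limiting value.

**Lemma 2.** *Every assignment with $\eta_s(r)<1$ satisfies $F_s(r;V^\infty)\ge V^\infty(s)+\log(1-\eta_s(r))$.*

*Proof.* The exponent conjugate to $\beta$ is $1/\alpha$, and $\xi_a=T_ay_a^{1-\alpha}$. For $k\in J$, Hölder's inequality gives
$$\|r_k\xi\|_\beta=\|r_k\xi\|_\beta\,Y_k^\alpha\ge\sum_{a\in E_k}r_k(a)\xi_ay_a^\alpha=\sum_{a\in E_k}r_k(a)T_ay_a.$$
Summing over $k\in J$ and using Eq. 16, we get $\sum_k\|r_k\xi\|_\beta\ge1-\eta_s(r)$. The left side equals $\exp(F_s(r;V^\infty)-V^\infty(s))$. □

Compare $(\pi^{(n+1)},w^{(n+1)})=U_s(r^{(n)};V^{(n)})$ with $U_s(r^{(n)};V^\infty)$. By Eq. 4, the logarithms of corresponding entries differ by at most $\beta\Delta_n$. Since $D_{\rm KL}\le\chi^2$, each divergence between them is at most $(e^{\beta\Delta_n}-1)^2\le C\Delta_n^2$. Lemmas 1 and 2 therefore give, for large $n$,
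$$\begin{aligned}V^{(n+2)}(s)&\ge\mathcal B_s(\pi^{(n+1)},w^{(n+1)};V^\infty)-\gamma\Delta_{n+1}\\&\ge F_s(r^{(n)};V^\infty)-C\Delta_n^2-\gamma\Delta_{n+1}\\&\ge V^\infty(s)-C\mu^n-C\Delta_n^2-\gamma\Delta_{n+1}.\end{aligned}$$
Taking the worst state,
$$\Delta_{n+2}\le\gamma\Delta_{n+1}+C\Delta_n^2+C\mu^n.\tag{17}$$

To solve this recursion, choose $\sigma\in(\rho,\sqrt\rho)$ and put $\theta=(\sigma^2-\gamma\sigma)/2>0$. Take $n_0$ such that Eq. 17 holds and $C\Delta_n\le\theta$ for all $n\ge n_0$. Take $A\ge C/\theta$ such that $\Delta_n\le A\sigma^n$ for $n=n_0,n_0+1$. This bound persists by induction, since
$$\Delta_{n+2}\le A\sigma^n(\gamma\sigma+2\theta)=A\sigma^{n+2}.$$
Inserting it in the quadratic term of Eq. 17, and using $\gamma\le\rho$, gives
$$\frac{\Delta_{n+2}}{\rho^{n+2}}\le\frac{\Delta_{n+1}}{\rho^{n+1}}+O\big((\sigma^2/\rho)^n+(\mu/\rho)^n\big).$$
The error terms are summable. Hence $\Delta_n=O(\rho^n)$, and also $\xi^{(n)}-\xi=O(\rho^n)$.

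#### A.3.4 The rate of the weights, components and responsibilities

Eq. 11 now shows that $w^{(n)}$ converges to some $w^\infty$ with error $O(\rho^{n/2})$. We also have $t_k^{(n)}-w_k^\infty=O(\rho^{n/2})$. This follows from Eq. 13 if $w_k^\infty>0$, and from $t_k^{(n)}\asymp w_k^{(n+1)}$ otherwise. Consequently $T=T(w^\infty)$ and $Y_k^{(n)}-Y_k=O(\rho^{n/2})$.

For $k\in J$, the series $\sum_n|\log Y_k^{(n)}|$ is therefore finite, and Eq. 15 gives $w_k^\infty>0$. For $k\notin J$, we already know that $w_k^\infty=0$. This completes part (a) and shows that the two definitions of $\lambda$ agree.

It remains to improve $\rho^{n/2}$ to $\rho^n$. For $k\in J$, put $e_k^{(n)}=\log(t_k^{(n)}/w_k^\infty)$. Terms quadratic in $e^{(n)}$ are $O(\rho^n)$, so Eq. 14 gives
$$T_a^{(n)}=T_a+\sum_{l\in J:\,a\in E_l}w_l^\infty e_l^{(n)}+O(\rho^n).$$
Hence, for $k\in J$,
$$\log Y_k^{(n)}=-\beta(We^{(n)})_k+O(\rho^n),\qquad W_{kl}=w_l^\infty\sum_{a\in E_k\cap E_l}\frac{y_a}{T_a}\quad(k,l\in J).$$
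By Eq. 15,
$$e^{(n+1)}=(I+\alpha\beta W)e^{(n)}+O(\rho^n).$$

Equip $\mathbb R^J$ with the inner product $\langle u,v\rangle=\sum_kw_k^\infty u_kv_k$ and its norm. Then
$$\langle u,Wu\rangle=\sum_a\frac{y_a}{T_a}\Big(\sum_{k\in J:\,a\in E_k}w_k^\infty u_k\Big)^2\ge0.$$
By Cauchy–Schwarz, $\|(I+\alpha\beta W)u\|\ge\|u\|$. It follows that $\|e^{(n)}\|\le\|e^{(n+1)}\|+C\rho^n$. Summing from $n$ to infinity, and using $e^{(n)}\to0$, gives $\|e^{(n)}\|\le C\rho^n/(1-\rho)$.

Together with the bound for $k\notin J$, this shows $t^{(n)}-w^\infty=O(\rho^n)$. Eqs. 14 and 15 transfer this rate to $r^{(n)}$, $\pi^{(n)}$ and $w^{(n)}$, since their denominators are bounded away from zero. This proves part (b).

#### A.3.5 Finitely many limits

We have $\eta_s(r^\infty)=0$, and Eq. 10 gives $F_s(r^\infty;V^\infty)=V^\infty(s)$. With Lemma 2, this yields
$$V^\infty(s)=\min\{F_s(r;V^\infty):\eta_s(r)=0\}.$$
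The right side defines a $\gamma$-contraction that depends on the initialization only through the sets $J,E_1,\dots,E_K$ at each state. These sets therefore determine $V^\infty$, and hence $\xi$.

The vector $w^\infty$ is balanced with support $J$, so by A.3.2 the same sets determine $T$. They then determine $y$, $Y$, $\pi^\infty$, $\lambda$ and $\pi_m^\infty(a)=T_ay_a$. There are finitely many choices of these sets. This proves part (c) and completes the proof of Theorem 2. □

**Remark.** With two components, no weight vanishes. If $w_2^\infty=0$, positivity of $T$ forces $E_1=\mathcal A(s)$. Then $Y_2\le Y_1=1$, which contradicts part (a).

**Remark.** The endpoint $\alpha=0$ is simpler. Lemma 1 and Eq. 10 still hold, $r^{(n)}$ is constant, and $F_s$ does not depend on $r$. Thus $V^\infty=V^*$, and Eq. 17 holds without its last term. The pair $(\pi^{(n+1)},w^{(n+1)})$ is a smooth function of $V^{(n)}$, so all iterates converge with error $O(\rho^n)$ for every $\rho\in(0,1)$ with $\rho\ge\gamma$.

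#### A.3.6 Verification of the examples

In Sec. 2.1, the updates preserve the symmetries of the initialization. Hence $t_1^{(0)}=t_2^{(0)}$, each $h_k$ is constant on each half, and $y$ is constant. On $A_2$ we have $h_1<h_2\le1$. Since $E_1$ is nonempty, $E_1=A_1$, and likewise $E_2=A_2$.

With two components, this gives $(1-\gamma)V^\infty=(1-\alpha)\log(2j)+\alpha\log2$. The reward is $(1-\alpha)\mathcal H(\pi_m)$ plus $\alpha$ times the mutual information between component and action, so it never exceeds this number. Therefore $\Delta_{n+1}\ge\gamma\Delta_n$, which is the first claim.

At $\epsilon=0$, both components stay uniform and $V^{(n)}\le(1-\alpha)\log(2j)/(1-\gamma)$. For fixed $n$, the value $V^{(n)}$ is continuous in $\epsilon$. Letting $\epsilon\downarrow0$ gives the second claim.

With the third component, symmetry makes $h_3$ constant, so $E_3=\mathcal A$ and $Y_3=2Y_1=2Y_2$. The smallest $Y_k$ equals $1$. Hence $Y_3=2$, and Eq. 7 gives the third claim.

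### A.4 Attracting Partitions and the Worst-Case Loss

*Proof of Theorem 3.* (a) Fix a state and put
$$\omega_n=\max_k\max_{a\in B_k}\sum_{l\ne k}\frac{r_l^{(n)}(a)}{r_k^{(n)}(a)}.$$
The hypothesis says that $\Lambda\omega_0<1$. At every iteration, $1\le x_a\le M^{\gamma/(1-\gamma)}$, so $N_k\le\Lambda/2$. If $\omega_n\le1$, then $r_k^{(n)}\ge\frac12$ on $B_k$, so $N_k\ge\frac12$ for all $k$. In that case Eq. 4 gives
$$\frac{r_l^{(n+1)}(a)}{r_k^{(n+1)}(a)}=\Big(\frac{r_l^{(n)}(a)}{r_k^{(n)}(a)}\Big)^\beta\Big(\frac{N_k}{N_l}\Big)^{\beta-1}\le\Lambda^{\beta-1}\Big(\frac{r_l^{(n)}(a)}{r_k^{(n)}(a)}\Big)^\beta.$$
Since $\sum_lu_l^\beta\le(\sum_lu_l)^\beta$ for nonnegative $u_l$, we get $\Lambda\omega_{n+1}\le(\Lambda\omega_n)^\beta$. By induction, $\Lambda\omega_n\le(\Lambda\omega_0)^{\beta^n}\to0$, so $r^\infty=\mathbf 1_B$. The bounds on $N_k$ keep all weights away from zero. Passing to the limit in Eq. 10 gives the equation for $V^\infty$.

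(b) Induction gives $V^{(n)}\le V^*$. For every assignment $r$, the triangle inequality and Hölder's inequality give
$$\|x\|_\beta\le\sum_k\|r_kx\|_\beta\le K^\alpha\Big(\sum_{k,a}r_k(a)^\beta x_a^\beta\Big)^{1/\beta}\le K^\alpha\|x\|_\beta.$$
So, for fixed $V$, the values of $F_s$ at any two assignments differ by at most $\alpha\log K_{\max}$. Hence
$$V^*(s)\le F_s(r^\infty;V^*)+\alpha\log K_{\max}\le V^\infty(s)+\gamma\|V^*-V^\infty\|_\infty+\alpha\log K_{\max},$$
which proves the bound.

For sharpness, take one state with $M$ actions, where $K$ divides $M$. By Theorem 1 and concavity, equal blocks are optimal and $(1-\gamma)V^*=\log(K^\alpha M^{1-\alpha})$. By part (a), the partition with $K-1$ singletons attracts a nonempty open set of initializations. On this set,
$$(1-\gamma)V^\infty=\log\big(K-1+(M-K+1)^{1-\alpha}\big).$$
The difference tends to $\alpha\log K$ as $M\to\infty$. □

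### A.5 Monotone Policy Iteration with Repartitioning

We use the following result of Alon et al. (1998). Let $f:[0,\infty)\to[0,\infty)$ be a fixed concave function. Assume that for each $\epsilon>0$ there is $\epsilon'>0$ such that $|v-u|\le\epsilon'u$ implies $|f(v)-f(u)|\le\epsilon f(u)$. Consider assigning jobs of given positive integer sizes to $K$ identical machines so as to maximize $\sum_kf(L_k)$, where $L_k$ is the total size on machine $k$ and $K$ is part of the input. Then an assignment within a factor $1-\epsilon$ of the optimum can be found in time bounded by a function of $\epsilon$ times a fixed polynomial in the input length.

*Proof of Theorem 4.* Both overwriting and Eq. 5 keep all weights and all mixture probabilities positive. The iterates are therefore well defined, although components may now have zero entries. Lemma 1 allows such entries, and overwriting only increases the next value. Hence the induction proving Eq. 10 still gives $V^{(n)}\le V^{(n+1)}$.

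Let $(\mathcal TV)(s)=\max_{\pi,w}\mathcal B_s(\pi,w;V)$. By Lemma 1, Theorem 1 and the two added steps,
$$\mathcal TV^{(n)}-\delta\le V^{(n+1)}\le\mathcal TV^{(n)}.$$
The operator $\mathcal T$ is a monotone $\gamma$-contraction with fixed point $V^*$. Thus $V^{(n)}\le V^*$ and
$$\|V^*-V^{(n+1)}\|_\infty\le\gamma\|V^*-V^{(n)}\|_\infty+\delta.$$
Since $\|V^*\|_\infty\le\log M/(1-\gamma)$, this gives Eq. 8. The backup of the policy $(\pi^{(n)},w^{(n)})$ maps $V^{(n)}$ to $V^{(n+1)}\ge V^{(n)}$. Iterating this monotone backup shows that the true value of the policy is at least $V^{(n)}$.

It remains to implement step 1. Treat actions as jobs of sizes $\lceil4x_a^\beta/\delta\rceil$ and components as machines. Take $f(u)=u^{1-\alpha}$, which satisfies the hypothesis above. Because $1\le x_a\le M^{\gamma/(1-\gamma)}$, the sizes have $O(\log(2M/\delta))$ bits, and rounding changes them by a factor of at most $1+\delta/4$.

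Run the scheme with $\epsilon=\delta/4$. Then fill any empty machines by splitting blocks, which can only increase the objective. The resulting loss in $\Phi_s$ is at most $\log\frac{1+\delta/4}{1-\delta/4}\le\delta$. All other steps take polynomially many operations. □

### A.6 Hardness of High Accuracy

An instance of 3-Partition consists of an integer $b$ and $3K$ integers $z_a\in(b/4,b/2)$ with sum $Kb$. Deciding whether they can be divided into $K$ blocks of sum $b$ is NP-complete, even when the numbers are written in unary (Garey & Johnson, 1979).

*Proof of Theorem 5.* Fix an integer $D\ge2$ such that $\kappa=\beta\gamma\log D/(1-\gamma)\ge\log2$. Given an instance, build an MDP with three states.

- A *dead* state is absorbing and has one action and one component. Its value is $0$.
- A *live* state is absorbing and has $D$ actions and $D$ components. Its optimal value is $\log D/(1-\gamma)$.
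- A state $s_0$ has $3K$ actions and $K$ components. Action $a$ leads to the live state with probability $q_a=\log(4z_a/b)/\kappa\in(0,1)$, and to the dead state otherwise.

Then $e^{\beta\gamma Q_{V^*}(s_0,a)}=4z_a/b$. Write $L_k=\sum_{a\in B_k}z_a$ and
$$\varphi(u)=1+(1-\alpha)(u-1)-u^{1-\alpha}\ge0.$$
Since $\sum_kL_k=Kb$, Theorem 1 gives
$$V^*(s_0)=(1-\alpha)\log4+\max_B\log\Big(K-\sum_k\varphi(L_k/b)\Big).$$

For a yes-instance, the maximum is $\log K$. For a no-instance, every partition has a block with $L_k\le b-1$. We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge\alpha(1-\alpha)$ on $(0,1]$, so this block has $\varphi(L_k/b)\ge\alpha(1-\alpha)/(2b^2)$. The maximum is then at most $\log K-\zeta$, where
$$\zeta=\frac{\alpha(1-\alpha)}{2Kb^2}.$$

Rounding each $q_a$ to $O(\log(Kb))$ bits takes polynomial time and changes $V^*(s_0)$ by less than $\zeta/4$, because $\Phi_{s_0}$ is Lipschitz in these probabilities with a constant depending only on $\alpha$ and $\gamma$. Computing $V^*(s_0)$ for the rounded MDP within $\varepsilon=\zeta/4$ therefore decides the instance. Since $1/\varepsilon$ is polynomial in $K$ and $b$, the theorem follows. □
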